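# The Price of Independence in Stationary Mixing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audiffren and Ralaivola introduced rested bandits whose arms are stationary $\varphi$-mixing processes with known bounds on their mixing coefficients. Their regret bound multiplies the i.i.d. one by a factor that pays for the dependence and for the rewards ignored to weaken it. We determine how much of this cost is unavoidable, and find that it is additive. Suppose that an arm is i.i.d. with a small gap $\Delta$, while the agent only knows it to be $B$-dependent. Its number of pulls per unit of $\log T$ must then exceed the Lai–Robbins constant by $2B-o(1)$, and an excess of $2B+o(1)$ is achievable. We also find the exact constant under exponential mixing. Under algebraic mixing at any rate $n^{-p}$, the optimal excess has order $\Delta^{-2/(p+1)}$, for i.i.d. and Markov arms and for rewards computed on blocks of outcomes.

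## 1 Introduction

**Mixing arms and ignored rewards.** In the rested model of Audiffren and Ralaivola [1], each arm is a stationary $\varphi$-mixing process and a reward is a function of $m$ consecutive outcomes. Their Block-UCB policy keeps $m$ outcomes and ignores the next $b$. Their bound allows an arm with gap $\Delta$ to be pulled about
$$8\alpha\,(m+b)\,\Lambda^2\,\Delta^{-2}\log T$$
times, where $\alpha>2$ and $\Lambda-1$ is twice a sum of mixing coefficients. Increasing $b$ lowers $\Lambda$ but wastes outcomes. They call this the exploration/exploitation/independence trade-off, and they prove no lower bound for it.

We ask what the third part of this trade-off really costs. An agent who knows that the arms are i.i.d. needs $\mathcal K^{-1}\log T$ pulls, where $\mathcal K$ is a Kullback–Leibler divergence [5–8]. How many more are needed, on the same arm, by an agent who only knows a bound on the mixing coefficients?

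**Mixing and Markov settings.** Later regret bounds for mixing arms [2–4] concern the restless case and do not have sharp leading constants. In [4], slow mixing produces an additive term, because pulls of different arms are interleaved. That mechanism is absent for rested arms, and the lower bound of [4] is a minimax bound for a larger class of processes.

Sharp instance-dependent constants are known when the model itself is Markov, for one-parameter bandits [9] and for sequential tests [10]. Empirical Bernstein inequalities are available for dependent data [11, 12], and those of [12] have a sharp leading term governed by the long-run variance. The cost we study lies beyond that leading term. To our knowledge, neither its order nor an instance-dependent lower bound on it was known.

**Contributions and outline.** Section 2 defines a memory length $b_\Delta$, the largest $b$ at which the mixing bound is at least $b\Delta^2$. Section 3 shows that under fast mixing the optimal number of extra pulls is $(2+o(1))\,b_\Delta\log T$. Section 4 shows that under algebraic mixing it has order $b_\Delta\log T$. The lower bounds construct optimal arms in which a lasting shortfall of rewards is explained by weak positive correlations. The upper bounds come from a policy that ignores no reward.

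## 2 Overview of the problem

Outcomes belong to a finite set $\mathcal U$, and we write $X_i^j=(X_i,\dots,X_j)$.

**Definition 1 (Mixing envelope).** For a stationary law $Q$ on $\mathcal U^{\mathbb Z}$, let $\varphi_Q(n)$ be the supremum of $|Q(A\mid A')-Q(A)|$ over $A\in\sigma(X_t:t\ge n)$ and $A'\in\sigma(X_t:t\le0)$ with $Q(A')>0$. An *envelope* is a nonincreasing sequence $\bar\varphi(n)\to0$. The model $\mathcal M$ is the set of stationary laws $Q$ with $\varphi_Q(n)\le\bar\varphi(n)$ for all $n\ge1$.

If $W$ is a function of $(X_t)_{t\ge n}$ with values in an interval of length $l$, then
$$\big|\mathbb E_Q[W\mid X_t,\,t\le0]-\mathbb E_QW\big|\le l\,\varphi_Q(n)\quad\text{a.s.}\tag{1}$$

A known function $\psi:\mathcal U^m\to[0,1]$ defines the rewards $V_t=\psi(X_t^{t+m-1})$ and the value $\mu(Q)=\mathbb E_QV_1$. There are $K$ independent arms with laws $P_1,\dots,P_K\in\mathcal M$, and the $n$th pull of an arm reveals its $n$th outcome. Let $\mu^*=\max_k\mu(P_k)$, and let $\tau_k(T)$ count the pulls of arm $k$ in $T$ rounds. The regret is
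$$\mathcal R(T)=\sum_k\big(\mu^*-\mu(P_k)\big)\,\mathbb E\tau_k(T).$$
For a policy that pulls in blocks of length $s$, this is $s$ times the regret of [1].

**Definition 2 (Consistency).** A policy, which may depend on $\bar\varphi$, is *consistent* if $\mathcal R(T)=o(T^\epsilon)$ for every $\epsilon>0$ and all $P_1,\dots,P_K\in\mathcal M$.

Set $b_\Delta=\max\{n:\bar\varphi(n)\ge n\Delta^2\}$. We treat three families of envelopes, in which all parameters are positive.

| Family | Envelope | $b_\Delta$ as $\Delta\to0$ |
|---|---|---|
| (F) | $\bar\varphi(n)>0$ exactly when $n\le B$, for an integer $B$ | $B$ |
| (E) | $\bar\varphi(n)=\varphi_0\exp(-(n/n_0)^\gamma)$ | $\sim n_0\,(2\log(1/\Delta))^{1/\gamma}$ |
| (A) | $\bar\varphi(n)=\varphi_0n^{-p}$ | $\sim(\varphi_0/\Delta^2)^{1/(p+1)}$ |

From now on, arm $k$ has law $P$, value $\mu$ and gap $\Delta=\mu^*-\mu>0$. The other arms are arbitrary in $\mathcal M$. Put
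$$\underline N=\liminf_{T\to\infty}\frac{\mathbb E\tau_k(T)}{\log T},\qquad \overline N=\limsup_{T\to\infty}\frac{\mathbb E\tau_k(T)}{\log T}.$$
In our bounds on these quantities, $o(\cdot)$ and $O(\cdot)$ refer to $\Delta\to0$ with $P,\psi,\bar\varphi$ fixed. They do not depend on the policy or on the other arms. The letters $c,C$ denote positive constants that may change from line to line.

Both lower bounds use the change of measure of Lai and Robbins [5].

**Lemma 1.** Let $Q\in\mathcal M$ satisfy $\mu(Q)>\mu^*$. Suppose that, $P$-almost surely, $D_n=\log\big(P(X_1^n)/Q(X_1^n)\big)$ is finite and $\limsup D_n/n\le h$, where $h>0$. Then every consistent policy has $\underline N\ge1/h$.

*Proof.* Let $n_T=(1-\epsilon)h^{-1}\log T$ and $E=\{\tau_k(T)\le n_T\}$. Let $\mathbb P'$ refer to the instance in which $Q$ replaces $P$. There arm $k$ is the only optimal arm, so consistency and Markov's inequality give $T^{1-\epsilon/2}\,\mathbb P'(E)\to0$. The likelihood ratio of the history is $\exp D_{\tau_k(T)}$. Hence
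$$\mathbb P(E)\le T^{1-\epsilon/2}\,\mathbb P'(E)+P\Big(\max_{n\le n_T}D_n>(1-\epsilon/2)\log T\Big)\to0 .$$
Thus $\underline N\ge(1-\epsilon)/h$ for every $\epsilon\in(0,1)$. ∎

## 3 Fast Mixing Bandits: the Exact Price

### 3.1 Hypotheses and result

In this section $m=1$ and $P$ is i.i.d. with marginal $\nu$. The reward has variance $\sigma^2>0$ and third central moment $\kappa$. Let
$$\mathcal K(\delta)=\min\{\mathrm{KL}(\nu\,\|\,\nu'):\ \mathbb E_{\nu'}\psi\ge\mu+\delta\}.$$
When the arms are known to be i.i.d., the optimal constant is $1/\mathcal K(\Delta)$ [6–8].

**Theorem 1 (Price under fast mixing).** Let the envelope be of type (F) or (E). Every consistent policy satisfies
$$\underline N\ \ge\ \frac1{\mathcal K(\Delta)}+(2-o(1))\,b_\Delta .$$
Algorithm 1 below is consistent and satisfies
$$\overline N\ \le\ \frac1{\mathcal K(\Delta)}+(2+o(1))\,b_\Delta .$$

We first recall the dual form of $\mathcal K$, due to Honda and Takemura [7]. For small $\delta>0$, put
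$$Y_t=\mu+\delta-V_t\in[-1,1],\qquad G(\lambda)=\mathbb E_P\log(1+\lambda Y_1).$$
The concave function $G$ has a critical point $\lambda_*=\delta/\sigma^2+O(\delta^2)$. The equation $G'(\lambda_*)=0$ shows that $\nu^*=\nu/(1+\lambda_*Y_1)$ is a probability law under which $Y_1$ is centered. Clearly $\mathrm{KL}(\nu\|\nu^*)=G(\lambda_*)$. For any feasible $\nu'$, Jensen's inequality gives
$$\mathrm{KL}(\nu\|\nu')\ge G(\lambda_*)-\log\mathbb E_{\nu'}(1+\lambda_*Y_1)\ge G(\lambda_*).$$
Therefore
$$\mathcal K(\delta)=G(\lambda_*)=\frac{\delta^2}{2\sigma^2}-\frac{\kappa\delta^3}{3\sigma^6}+O(\delta^4),\qquad \mathcal K'(\delta)=\lambda_*.\tag{2}$$

### 3.2 Lower bound

Take $\delta=\Delta+\Delta^4$, so that $1/\mathcal K(\delta)=1/\mathcal K(\Delta)+O(\Delta)$ by (2). Let $w=\delta^2/\sigma^4$. Let $b=B$ in case (F), and $b=\lfloor(1-\epsilon)b_\Delta\rfloor$ in case (E), with $\epsilon\in(0,1)$ fixed. In the latter case $\bar\varphi(b)=\Delta^{2(1-\epsilon)^\gamma+o(1)}$. So in both cases
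$$b\Delta\to0,\qquad wb^2=o(\bar\varphi(b)).\tag{3}$$

**The alternative.** Join two integers, written $s\sim t$, when $0<|s-t|\le b$. For a finite set $I\subset\mathbb Z$, consider the matching polynomial [17]
$$H_I=\sum_{M}\ \prod_{\{s,t\}\in M}wY_sY_t ,$$
where $M$ ranges over the matchings in $I$, including the empty one. For $t\in I$,
$$H_I=H_{I\setminus\{t\}}+wY_t\sum_{s\in I,\ s\sim t}Y_s\,H_{I\setminus\{s,t\}}.\tag{4}$$
Once $wb\le1/8$, induction on $|I|$ gives
$$H_I>0,\qquad \big|H_I/H_{I\setminus\{t\}}-1\big|\le4wb\le\tfrac12 .\tag{5}$$
Indeed, the sum in (4) has at most $2b$ terms, and $H_{I\setminus\{s,t\}}\le2H_{I\setminus\{t\}}$ by the induction hypothesis.

Since $Y_t$ is centered under $\nu^*$, identity (4) shows that the measures $H_I\cdot(\nu^*)^{\otimes I}$ are consistent probability laws. They define a stationary law $Q$ with marginal $\nu^*$, so $\mu(Q)=\mu+\delta>\mu^*$.

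**The envelope.** We have $H_{I\cup J}=H_IH_J$ when $I$ and $J$ are more than $b$ apart. Hence $\varphi_Q(n)=0$ for $n>b$.

For finite $I\subset(-\infty,0]$ and $J\subset[1,\infty)$, remove the points of $J\cap[1,b]$ one at a time. By (5),
$$\frac{H_{I\cup J}}{H_IH_J}=1+O(wb^2),$$
uniformly in $I$, $J$ and the outcomes. The left side is the density of the joint law with respect to the product of its two marginals. So $\varphi_Q(1)=O(wb^2)$, and (3) gives $Q\in\mathcal M$ for small $\Delta$.

**The likelihood.** For $t>b$, let $\Sigma_t=Y_{t-1}+\dots+Y_{t-b}$. By (4) and (5),
$$H_{[1,t]}/H_{[1,t-1]}=1+z_tY_t,\qquad z_t=w\Sigma_t+O(w^2b^2),$$
where $z_t$ depends only on $X_1^{t-1}$. Under $P$, the conditional expectation of $\log(1+z_tY_t)$ given the past is
$$G(z_t)=\delta w\Sigma_t-\tfrac12(\sigma^2+\delta^2)w^2\Sigma_t^2+O(\delta w^2b^2+w^3b^3).$$
Now $\mathbb E_P\Sigma_t=b\delta$ and $\mathbb E_P\Sigma_t^2=b\sigma^2+b^2\delta^2$. The strong law for bounded martingale differences and the ergodic theorem give, $P$-almost surely,
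$$\liminf_n\frac1n\log H_{[1,n]}\ \ge\ \frac{b\delta^4}{2\sigma^4}\big(1-O(b\delta)\big)=(2-o(1))\,b\,\mathcal K(\delta)^2 .$$
Since $D_n=\sum_{t\le n}\log(1+\lambda_*Y_t)-\log H_{[1,n]}$, Lemma 1 applies with
$$h=\mathcal K(\delta)-(2-o(1))\,b\,\mathcal K(\delta)^2 .$$
It yields $\underline N\ge1/\mathcal K(\Delta)+(2-o(1))b$. As $\epsilon$ was arbitrary, this proves the lower bound of Theorem 1. ∎

### 3.3 Concentration inequality and algorithm

We collect evidence against "the value is at least $x$" by betting on $x-V_t$, as Waudby-Smith and Ramdas [13] do for observations with a constant conditional mean. Under a lag, Henzi and Ziegel [14] average bets on thinned subsequences, and Abélès et al. [15] reduce mixing to delayed feedback. Here we bet on every reward, with a stake proportional to an earlier wealth:
$$F_i=F_{i-1}+\xi_iF_{i-d-1},\qquad F_i=1\ \text{ for } i\le0.\tag{6}$$
Thus $F_n$ is the sum of $\prod_{i\in I}\xi_i$ over the sets $I\subset\{1,\dots,n\}$ whose points are more than $d$ apart. This is an independence polynomial. The inductions on ratios in (5) and in the next lemma are familiar from the Lovász local lemma (see [16]).

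**Lemma 2.** Suppose that $|\xi_i|\le1/(8d)$ for all $i\in\mathbb Z$. Then $F_i>0$, and $\rho_i=F_i/F_{i-1}$ satisfies, for $i\ge1$,
$$\rho_i=1+\frac{\xi_i}{\rho_{i-1}\cdots\rho_{i-d}},\qquad|\rho_i-1|\le\tfrac43|\xi_i|.\tag{7}$$
Relations (7) also have a solution $(\bar\rho_i)_{i\in\mathbb Z}$ in which $\bar\rho_i$ is a uniform limit of continuous functions of finitely many of $\xi_i,\xi_{i-1},\dots$. If $(\xi_i)$ is stationary and $\varphi$-mixing, then for every $\epsilon>0$,
$$\sum_n\mathbb P\big(\log F_n<n(\mathbb E\log\bar\rho_0-\epsilon)\big)<\infty .$$

*Proof.* If the previous $d$ ratios are within $1/(4d)$ of $1$, their product is at least $3/4$. This gives (7) and positivity by induction.

On the same range, the absolute partial derivatives of $\rho_i$ with respect to the previous ratios sum to at most $d\cdot\frac1{8d}\cdot(\frac43)^2=\frac29$. The recursion therefore forgets its initial values geometrically fast. Starting it further and further back defines $\bar\rho$.

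For a suitable $N$ and all $i>N$, both $\log\rho_i$ and $\log\bar\rho_i$ are within $\epsilon/4$ of a fixed bounded function $W_i$ of $(\xi_{i-N+1},\dots,\xi_i)$. Split the indices into residue classes modulo a large integer. By (1), the conditional mean of $W_i$ given the earlier terms of its class is within $\epsilon/4$ of $\mathbb EW_i$. Azuma's inequality in each class gives a bound exponentially small in $n$. ∎

In this section, a *bet* is a triple $(x,\lambda,b)$ with $0<x\le1$, $b\in\mathbb N$ and $0<\lambda\le1/(8b)$. We run (6) with $d=b$ and $\xi_t=\lambda(x-V_t)$. The *score* after $n$ rewards is
$$L_n=\log F_n-n\omega,\qquad\omega=\lambda^2\sum_{j>b}\bar\varphi(j).$$
Its *growth rate* under $P$ is $g=\mathbb E_P\log\bar\rho_0-\omega$.

**Proposition 1.** If $Q\in\mathcal M$ and $\mu(Q)\ge x$, then $\mathbb E_Qe^{L_n}\le1$ for all $n$.

*Proof.* Positivity gives
$$\mathbb EF_t-\mathbb EF_{t-1}\le\lambda\,\mathbb E\big[F_{t-b-1}(\mu(Q)-V_t)\big]=\lambda\sum_{s=1}^{t-b-1}\mathbb E\big[(F_s-F_{s-1})(\mu(Q)-V_t)\big].$$
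Condition the $s$th term on the outcomes up to time $s$. By (1) and $|F_s-F_{s-1}|\le\lambda F_{s-b-1}$, we obtain $\mathbb EF_t\le(1+\omega)\max_{s<t}\mathbb EF_s$. Hence $\mathbb EF_n\le e^{n\omega}$. ∎

The policy turns scores into upper confidence bounds, in the manner of KL-UCB [8]. Let $f(t)=t\log^2(t+1)$.

> **Algorithm 1 (Delayed-UCB).**
>
> Enumerate the bets with rational $x$ and $\lambda$. Let the $j$th have level $x_j$ and score $L^j$. Pull each arm $m$ times. At each later round $t$:
>
> 1. For each arm, let $n$ be the number of its rewards observed so far, and compute its index
> $$\min\Big(\{2\}\cup\big\{x_j:\ j\le n,\ L_n^j\ge\log(n^3f(t))\big\}\Big).$$
> 2. Pull an arm with the largest index.

### 3.4 Regret analysis

The next result will be used again in Section 4, with other bets.

**Theorem 2 (From growth to regret).** Suppose that every bet has the following two properties.

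- (V) $\mathbb E_Qe^{L_n}\le1$ whenever $Q\in\mathcal M$ and $\mu(Q)\ge x$.
- (G) $\sum_nP(L_n<(g-\epsilon)n)<\infty$ for every $\epsilon>0$, where $g$ is continuous in $(x,\lambda)$.

If a bet with $x=\mu^*$ has $g>0$, then Algorithm 1 satisfies $\overline N\le1/g$.

*Proof.* By continuity, it suffices to prove the bound for a rational bet $j$ with $x_j\le\mu^*$ and $g>0$. Fix an optimal arm. By (V) and Markov's inequality, its index at round $t$ is at most $\mu^*$ with probability at most
$$\sum_n\frac{n}{n^3f(t)}\le\frac2{f(t)}.$$
This is summable in $t$.

In any other round, arm $k$ is pulled only if its index exceeds $x_j$. Its current number $n$ of rewards then satisfies $n<j$ or $L^j_n<\log(n^3f(T))$, and each $n$ accounts for at most one pull. By (G), the expected number of such $n$ is at most $(g-2\epsilon)^{-1}\log f(T)$ plus a constant independent of $T$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

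*Proof of the upper bound in Theorem 1.* Proposition 1 and Lemma 2 give (V) and (G), for every arm law in $\mathcal M$. For any such law and any gap, the bet $(\mu^*,\lambda,1)$ has $g\ge\lambda\Delta-C\lambda^2$ by (7). Hence $\overline N\le C/\Delta^2$ on every instance, and the policy is consistent.

Now let $P$ be i.i.d. Take $\delta=\Delta$, $x=\mu^*$ and $\lambda=\lambda_*$. Let $b=B$ in case (F) and $b=\lceil(1+\epsilon)b_\Delta\rceil$ in case (E). In both cases $b^3\Delta^2\to0$ and $\omega=o(\Delta^4)$.

Write $\bar\rho_0=1+\lambda Y_0\Pi$, where $\Pi=1/(\bar\rho_{-1}\cdots\bar\rho_{-b})$ is independent of $Y_0$. By (7), $\bar\rho_t=1+\lambda Y_t+O(\lambda^2b)$. Thus
$$\Pi=1-\lambda\sum_{i=1}^bY_{-i}+O(\lambda^2b^2),\qquad\mathbb E(\Pi-1)^2=(1+o(1))\,\lambda^2\sigma^2b .$$
We have $G'(\lambda)=0$, and $G''=-\sigma^2+o(1)$ uniformly on $[0,2\lambda]$. Therefore
$$g=\mathbb E\,G(\lambda\Pi)-\omega=\mathcal K(\Delta)-(1+o(1))\frac{\lambda^4\sigma^4b}2=\mathcal K(\Delta)-(2+o(1))\,b\,\mathcal K(\Delta)^2 .$$
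Theorem 2 gives $\overline N\le1/\mathcal K(\Delta)+(2+o(1))b$, and $\epsilon$ was arbitrary. ∎

## 4 Algebraically Mixing Bandits with Block Rewards

### 4.1 Hypotheses and result

We now allow any $m$ and any envelope $\bar\varphi(n)=\varphi_0n^{-p}$ with $p>0$. The arm may itself be dependent. We assume that $P$ is a stationary Markov chain of finite order, that all its next-symbol probabilities are positive, and that $\varphi_P(n)<\bar\varphi(n)$ for every $n$. Every i.i.d. law with full support qualifies. The agent knows only $\psi$ and $\bar\varphi$.

Define the long-run cumulants
$$\sigma^2=\sum_{t\in\mathbb Z}\mathbb E_P(V_0-\mu)(V_t-\mu),\qquad\kappa=\sum_{s,t\in\mathbb Z}\mathbb E_P(V_0-\mu)(V_s-\mu)(V_t-\mu).$$
Assume that $\sigma^2>0$, and set
$$\mathcal N(\Delta)=\frac{2\sigma^2}{\Delta^2}+\frac{4\kappa}{3\sigma^2\Delta}.$$
This quantity does not involve the envelope. In the setting of Section 3 it equals $1/\mathcal K(\Delta)+O(1)$, by (2).

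**Theorem 3 (Price under algebraic mixing).** There are $c,C>0$, depending only on $P,\psi,\bar\varphi$, such that the following holds for all small $\Delta$. Every consistent policy satisfies
$$\underline N\ \ge\ \mathcal N(\Delta)+c\,\Delta^{-2/(p+1)} .$$
Algorithm 1, run with the bets of Section 4.3, is consistent and satisfies
$$\overline N\ \le\ \mathcal N(\Delta)+C\,\Delta^{-2/(p+1)} .$$

The estimates of Section 3 lose powers of $b$, which matters now that $b_\Delta$ is a power of $1/\Delta$. Both constructions will therefore work on blocks of length $b$.

### 4.2 Lower bound

Let $b=b_\Delta$, so that $b\to\infty$ and $b\Delta^2\to0$. We regard $P$ as a chain of order $r\ge\max(1,m-1)$.

**A Markov alternative.** We start from the classical exponential tilt [18]. Multiply each transition probability of $P$ by $e^{\theta\psi}$, with $\psi$ evaluated on the last $m$ of the $r+1$ symbols involved. The resulting matrix on $\mathcal U^r$ is primitive. Its Perron root $e^{\chi(\theta)}$ and its normalized right eigenvector are analytic near $\theta=0$.

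Dividing by the root and conjugating by the eigenvector gives a stationary chain $R$ of order $r$ with $\mu(R)=\chi'(\theta)$. Moreover $\log\mathbb E_P\exp(\theta\sum_{t\le n}V_t)-n\chi(\theta)$ stays bounded in a complex neighborhood of $0$. So the first three derivatives of $\chi$ at $0$ are $\mu,\sigma^2,\kappa$.

Choose $\theta$ with $\mu(R)=\mu^*+\Delta^4$. Then $\theta=\Delta/\sigma^2-\kappa\Delta^2/(2\sigma^6)+O(\Delta^3)$, and
$$h_0:=\chi(\theta)-\theta\mu=\frac{\Delta^2}{2\sigma^2}-\frac{\kappa\Delta^3}{3\sigma^6}+O(\Delta^4),\qquad\frac1{h_0}=\mathcal N(\Delta)+O(1).\tag{8}$$
The eigenvector factors telescope along a path. Thus, uniformly in $n>r$ and in the outcomes,
$$\log\frac{R(X_1^n)}{P(X_1^n)}=\theta\sum_{t=1}^{n-m+1}(V_t-\mu)-nh_0+O(\Delta).\tag{9}$$

Positivity of the transitions gives $\varphi_R(n)\le Ce^{-cn}$, uniformly for small $\theta$. For each fixed $n$, the coefficient $\varphi_R(n)$ is continuous in $\theta$. Hence there is a fixed $\eta>0$ such that, for small $\Delta$,
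$$\varphi_R(n)\le(1-\eta)\bar\varphi(n)\quad\text{for all }n.\tag{10}$$

**A block statistic.** The *ends* $\mathbf e$ of a word $y\in\mathcal U^b$ are its first $r$ and last $r$ symbols. The other symbols form its *interior*. Let $\mathrm{tv}(\mathbf e)$ be the total variation distance between $P(\cdot\mid\mathbf e)$ and $R(\cdot\mid\mathbf e)$. Define
$$A=\{y:P(y\mid\mathbf e(y))>R(y\mid\mathbf e(y))\},\qquad\zeta(y)=\mathbf 1_A(y)-R(A\mid\mathbf e(y)).$$
Then $|\zeta|\le1$, $\mathbb E_R[\zeta\mid\mathbf e]=0$ and $\mathbb E_P[\zeta\mid\mathbf e]=\mathrm{tv}(\mathbf e)$.

Take $n=b$ in (9). By the central limit theorem for Markov chains, the sum exceeds $\sigma\sqrt b$ with $P$-probability at least $1/10$ for small $\Delta$. On that event the log-ratio is at least $\theta\sigma\sqrt b/2$. So the two laws of $X_1^b$ are at total variation distance at least $c\Delta\sqrt b$.

The two laws of the ends are at distance $O(\Delta+e^{-cb})$. Indeed, under each law the two ends are independent up to an error $O(e^{-cb})$, and the law of one end is smooth in $\theta$. It follows that $\max_{\mathbf e}\mathrm{tv}(\mathbf e)\ge c\Delta\sqrt b$.

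Under a chain of order $r$, the interiors of disjoint blocks are independent given all other symbols, and the law of each depends only on its own ends. Also, every value of the $4r$ end symbols of two adjacent blocks has $P$-probability bounded below. Hence, for a fixed $c_1>0$,
$$\mathbb E_P\big[\zeta(X_1^b)\,\zeta(X_{b+1}^{2b})\big]=\mathbb E_P\big[\mathrm{tv}(\mathbf e)\,\mathrm{tv}(\mathbf e')\big]\ge c_1b\Delta^2 .\tag{11}$$

**The alternative.** Let $a=c_2b\Delta^2$, where $c_2\in(0,c_1/2]$ will be fixed below. Draw a base sequence from $R$. Independently, mark each integer with probability $1/(4b)$. Call $t$ *active* if it is marked and no integer in $(t-2b,t)$ is marked. This has probability $q\ge1/(8b)$, and the intervals $(t,t+2b]$ with $t$ active are disjoint.

For each active $t$, keep the ends $\mathbf e,\mathbf e'$ of the blocks $(t,t+b]$ and $(t+b,t+2b]$. Redraw the two interiors from the probability law
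$$R(y\mid\mathbf e)\,R(y'\mid\mathbf e')\,\big(1+a\zeta(y)\zeta(y')\big),$$
using an independent uniform variable attached to $t$. Let $Q$ be the stationary law of the resulting sequence.

Given the marks, each redrawn pair contributes the density factor $1+a\zeta(y)\zeta(y')$ relative to $R$. Each interior on its own keeps the conditional law $R(\cdot\mid\mathbf e)$. A window of length $m\le r+1$ meets at most one interior, so it has the same law under $Q$ as under $R$. Thus $\mu(Q)=\mu(R)>\mu^*$.

**The envelope.** Call *input* the process formed by the base symbols, the marks and the uniform variables. Its mixing coefficients are those of $R$. The output at $s$ depends only on the input in $(s-4b,s+2b)$. For $n\ge12b$ and small $\Delta$, we therefore have
$$\varphi_Q(n)\le\varphi_R(n-6b)\le Ce^{-cn/2}\le\bar\varphi(n).$$

For $n<12b$, let $Q^0$ be the law obtained by skipping the redraws at active sites in $(-2b,14b]$. There are at most eight such sites, so
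$$(1-a)^8\le dQ/dQ^0\le(1+a)^8.$$
In the construction of $Q^0$, the output on $(-\infty,0]$ depends only on the input on $(-\infty,0]$. Likewise, the output on $[n,\infty)$ depends only on the input on $[n,\infty)$. It follows that $\varphi_Q(n)\le\varphi_R(n)+Ca$, with an absolute constant $C$.

By the definition of $b_\Delta$, we have $a\le c_2\bar\varphi(b)\le c_212^p\,\bar\varphi(n)$ for $n<12b$. Choosing $c_2$ small enough and using (10) gives $Q\in\mathcal M$.

**The likelihood.** At most two redrawn pairs cross an endpoint of $[1,n]$. Jensen's inequality over the marks gives
$$\log\frac{Q(X_1^n)}{R(X_1^n)}\ge q\sum_{t=0}^{n-2b}\log\Big(1+a\,\zeta(X_{t+1}^{t+b})\,\zeta(X_{t+b+1}^{t+2b})\Big)+2\log(1-a).$$
Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, together with (9), (11) and the ergodic theorem. Then, $P$-almost surely,
$$\limsup D_n/n\le h_0-qa\,(c_1b\Delta^2-a)\le h_0-\tfrac1{16}c_1c_2\,b\Delta^4 .$$
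Lemma 1 and (8) yield $\underline N\ge\mathcal N(\Delta)+cb-O(1)$. Since $b\to\infty$, this proves the lower bound of Theorem 3. ∎

### 4.3 Concentration inequality

In this subsection, constants depend only on $\varphi_0,p,m$. For $Q\in\mathcal M$, let $S_n=\sum_{t=1}^n(V_t-\mu(Q))$ and $\mathcal F_t=\sigma(V_s:s\le t)$. The next lemma is proved in the Appendix.

**Lemma 3.** Almost surely:

- (a) $\mathbb E_Q[\max_{l\le n}S_l^4\mid\mathcal F_0]\le Cn^2$ for every $n$;
- (b) $|\mathbb E_Q[S_{n+l}-S_n\mid\mathcal F_0]|\le Cn^{1/2-p}$ when $n$ is a power of two and $0\le l\le n$.

Part (b) gains a factor $\sqrt n$ over a direct use of (1). This gain is what allows the two bounds of Theorem 3 to meet.

A *bet* is now a triple $(x,\lambda,b)$ with $0<x\le1$, $\lambda>0$ and $b\ge b_0$ a power of two. Put
$$Z_i=\sum_{t=(i-1)b+1}^{ib}(x-V_t),$$
and let $\xi_i$ be $\lambda Z_i$ clipped to $[-\frac18,\frac18]$. Run (6) with $d=1$, and define
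$$L_n=\log\big(F_{\lfloor n/b\rfloor}/2\big)-n\omega,\qquad\omega=C_0\lambda^2(\lambda^2b+b^{-p}).$$
By Lemma 2, property (G) holds with $g=b^{-1}\mathbb E_P\log\bar\rho_0-\omega$.

**Proposition 2.** There are $b_0$ and $C_0$, depending only on $\varphi_0,p,m$, for which all these bets satisfy (V).

*Proof.* The coefficient of $\xi_i$ in $F_N$ is the product of the independence polynomials of $\{1,\dots,i-2\}$ and $\{i+2,\dots,N\}$. Both are positive by Lemma 2. Hence $F_N$ is nondecreasing in $x$, and we may assume that $x=\mu(Q)$. Write
$$v=\lambda^2b,\qquad M_N=\max_{n\le N}\mathbb EF_n,\qquad\Xi_N=\sum_{n=0}^{N-1}M_n .$$

*Step 1: clipping.* We have $|\xi_n-\lambda Z_n|\le8^3(\lambda Z_n)^4$. Summing (6) and using Lemma 3(a) gives
$$\mathbb EF_N\le1+Cv^2\,\Xi_N+\lambda\sum_{n=1}^N\mathbb E[F_{n-2}Z_n].\tag{12}$$

*Step 2: increments of the wealth.* Let $n\ge0$ and $\ell\ge1$, with $v\ell\le1$. By (7),
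$$|\log\rho_i-\xi_i|\le C(\xi_i^2+|\xi_i\xi_{i-1}|).$$
For $i=n+1$, bound the last product by $|\xi_{n+1}|$. For larger $i$, bound it by $\xi_i^2+\xi_{i-1}^2$. Lemma 3(a) then gives
$$\mathbb E\big[\,|\log(F_{n+\ell}/F_n)|\ \big|\ \mathcal F_{nb}\big]\le C\big(\sqrt{v\ell}+\ell v^2+\ell v+\sqrt v\big)\le C\sqrt{v\ell}.$$
Now use $|u|=u+2(-u)^+$ and $(F_n-F_{n+\ell})^+\le F_n|\log(F_{n+\ell}/F_n)|$. We obtain
$$\mathbb E|F_{n+\ell}-F_n|\le\mathbb EF_{n+\ell}-\mathbb EF_n+C\sqrt{v\ell}\,M_n .\tag{13}$$

*Step 3: decomposition over scales.* Let $\pi_j(n)=2^j(\lceil n/2^j\rceil-2)$. Then
$$F_{n-2}=1+\sum_{j\ge0}\big(F_{\pi_j(n)}-F_{\pi_{j+1}(n)}\big),$$
and only finitely many terms are nonzero. The constant $1$ contributes nothing to the last sum in (12), because $\mathbb EZ_n=0$.

Fix $\ell=2^j$. On the interval $(i-1)\ell<n\le i\ell$, we have $\pi_j(n)=(i-2)\ell$. There $\pi_{j+1}(n)$ equals $(i-3)\ell$ if $i$ is odd and $(i-4)\ell$ if $i$ is even. Group the terms of each such interval, condition on $\mathcal F_{(i-2)\ell b}$, and apply Lemma 3(b) with gap $\ell b$. The contribution of scale $j$ to (12) is at most
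$$C(\ell b)^{-p}\sqrt{v\ell}\;T_\ell,\qquad\text{where}\quad T_\ell=\sum_{u\ge1:\ (u+1)\ell<N}\mathbb E\big|F_{u\ell}-F_{(u-1)\ell}\big| .$$

Since $M_n$ is nondecreasing, $\sum_{u\ge0:\,(u+1)\ell\le N}M_{u\ell}\le\Xi_N/\ell$. If $v\ell>1$, we simply use $T_\ell\le2\,\Xi_N/\ell$. If $v\ell\le1$, the differences in (13) telescope, and $T_\ell\le M_N+C\sqrt{v\ell}\,\Xi_N/\ell$. In both cases
$$\sqrt{v\ell}\;T_\ell\le M_N+Cv\,\Xi_N .$$

*Step 4: conclusion.* Summing over $j$ in (12) gives
$$\mathbb EF_N\le1+Cb^{-p}M_N+Cv(v+b^{-p})\,\Xi_N .$$
The right side is nondecreasing in $N$, so it also bounds $M_N$. Choose a power of two $b_0$ with $Cb_0^{-p}\le1/2$, and put $C_0=2C$. Then $M_N\le2+b\omega\,\Xi_N$. By induction, $M_N\le2(1+b\omega)^N$, which is (V). ∎

### 4.4 Regret analysis

*Proof of the upper bound in Theorem 3.* For any arm law in $\mathcal M$ and any gap, take the bet $(\mu^*,\lambda,b_0)$ with $\lambda\le1/(8b_0)$. No clipping occurs, and $g\ge\lambda\Delta-C\lambda^2$. By Theorem 2, $\overline N\le C/\Delta^2$ on every instance, so the policy is consistent.

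For the law $P$ of Theorem 3, take $x=\mu^*$ and $\lambda=\Delta/\sigma^2$, and let $b$ be the power of two in $[b_\Delta,2b_\Delta)$. Then $v=\lambda^2b\to0$ and $\omega=O(b\Delta^4)$. With $y_j=\xi_{-j}$, Taylor's formula applied to (7) gives
$$\log\bar\rho_0=y_0-\tfrac12\big(y_0^2+2y_0y_1\big)+\tfrac13\big(y_0^3+3y_0^2y_1+3y_0y_1^2\big)+y_0y_1y_2+O\Big(\sum_{j=0}^3y_j^4\Big).\tag{14}$$
This remains true with $y_j=\lambda Z_{-j}$. Indeed, if one of these four variables is clipped, every term is bounded by a constant times the sum of their fourth powers.

Write $\lambda Z_i=\lambda b\Delta-\lambda\tilde Z_i$, where $\tilde Z_i$ is the sum of $V_t-\mu$ over block $i$ and $\lambda b\Delta=\sigma^2v$. By Lemma 3(a), the remainder in (14) has mean $O(v^2)$. Removing the shift $\sigma^2v$ from the quadratic and cubic terms also changes their means by $O(v^2)$.

Next, $b\sigma^2=\sum_i\mathbb E\tilde Z_0\tilde Z_i$ and $b\kappa=\sum_{i,j}\mathbb E\tilde Z_0\tilde Z_i\tilde Z_j$. Under $P$, the mean of a product of two or three centered rewards decays exponentially in the diameter of their time indices. So, up to errors exponentially small in $b$,
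$$\mathbb E\big[\tilde Z_0^2+2\tilde Z_0\tilde Z_{-1}\big]=b\sigma^2,\qquad\mathbb E\big[\tilde Z_0^3+3\tilde Z_0^2\tilde Z_{-1}+3\tilde Z_0\tilde Z_{-1}^2\big]=b\kappa,\qquad\mathbb E\big[\tilde Z_0\tilde Z_{-1}\tilde Z_{-2}\big]=0 .$$
These errors are negligible, since $b$ is a power of $1/\Delta$ up to constants. Therefore
$$g=\lambda\Delta-\frac{\lambda^2\sigma^2}2-\frac{\lambda^3\kappa}3+O(b\Delta^4)=h_0+O(b\Delta^4).$$
Theorem 2 and (8) give $\overline N\le\mathcal N(\Delta)+Cb$. ∎

**Discussion.** Theorems 1 and 3 give the following picture for the cases considered in [1].

- **Finite range.** A consistent agent who ignores $B$ outcomes after each one kept sees i.i.d. data, and so needs at least $(B+1)/\mathcal K$ pulls per unit of $\log T$. The optimum is $1/\mathcal K+2B+o(1)$. The term $2B$ is the same however small the positive values $\bar\varphi(1),\dots,\bar\varphi(B)$ are.
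- **Summable algebraic mixing ($p>1$).** The factor $(m+b)\Lambda^2$ disappears from the leading term. The envelope adds a regret of order $\Delta^{(p-1)/(p+1)}\log T$, whose coefficient vanishes with the gap.
- **Non-summable algebraic mixing ($p\le1$).** The bound of [1] is no longer of order $\log T$, but Algorithm 1 still has logarithmic regret on every instance. The coefficient of the added regret has constant order for $p=1$, and it diverges as $\Delta\to0$ for $p<1$.

Among algebraic envelopes, the summability assumption of [1] is thus exactly the condition under which the added regret per unit of $\log T$ vanishes with the gap.

## 5 Conclusion

Not knowing that an arm is independent has an unavoidable cost, and this cost is additive. It is measured by the memory $b_\Delta$ at which the envelope falls to $b\Delta^2$. We have found its exact constant, $2$, for finite-range and exponential envelopes, and its exact order for algebraic ones. These results take $T\to\infty$ before $\Delta\to0$, and Algorithm 1 is not designed to be computationally efficient. The constant in the algebraic case and bounds for a finite horizon remain open.

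## A Appendix: Proof of Lemma 3

The mixing coefficients of the reward process satisfy $\varphi_V(n)\le\bar\varphi(n-m+1)$ for $n\ge m$. Hence $\varphi_V(n)\le Cn^{-p}$ for all $n$.

**Part (a).** We combine the doubling argument of Ibragimov [20] with a maximal inequality of the kind used by Peligrad [21]. We use the covariance inequality of [19]: if $W$ and $W'$ are square integrable and depend on a past and a future at distance $n$, then
$$|\mathrm{Cov}(W,W')|\le2\sqrt{\varphi_V(n)}\,\|W\|_2\|W'\|_2 .$$
Shift the second half of $S_{2n}$ by $u=\lceil n^{1/4}\rceil$ places. This gives
$$\|S_{2n}\|_2\le\big(2+4\sqrt{\varphi_V(u)}\big)^{1/2}\,\|S_n\|_2+2u .$$
Along $n=2^j$, both $\sqrt{\varphi_V(u)}$ and $u/\sqrt n$ are summable. So $\|S_{2^j}\|_2\le C2^{j/2}$, and binary expansion gives $\|S_n\|_2\le C\sqrt n$ for all $n$.

Fix $u_0$, depending only on $\varphi_0,p,m$, with $\varphi_V(u_0)\le1/16$. Put $y=u_0+4\max_{l\le n}\|S_l\|_2\le C\sqrt n$. Drop the first $u_0$ terms of $S_l$, then use (1) and Chebyshev's inequality. We get
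$$Q(|S_l|>y\mid\mathcal F_0)\le1/8\qquad\text{for all }l\le n .$$

If $|S_l|$ first exceeds $2y$ at a time $l\le n$, then $|S_n|>y$ with probability at least $7/8$ given $\mathcal F_l$. Hence $Q(\max_{l\le n}|S_l|>2y\mid\mathcal F_0)\le1/7$. The increments are bounded by $1$, so restarting at successive exit times gives
$$Q\Big(\max_{l\le n}|S_l|>i(2y+1)\ \Big|\ \mathcal F_0\Big)\le7^{-i}\qquad\text{for all }i\ge1.$$
This proves (a).

**Part (b).** A plain truncation of the sum would lose a logarithm. We use nested stopping times instead. Let $\vartheta$ be the shift, and let $\epsilon=2^{-p}/3$. By (a), there is $C_1$ such that
$$Q\Big(\max_{l\le2^j}|S_l|>C_12^{j/2}\ \Big|\ \mathcal F_0\Big)\le\epsilon\qquad\text{for all }j.$$
Define stopping times of the sequence $(V_t)_{t\ge1}$ by $\beta_0=1$ and, for $j\ge1$,
$$\alpha_j=\min\{t:|S_t|>C_12^{j/2}\}\wedge2^j,\qquad\beta_j=\big(\alpha_j+\beta_{j-1}\circ\vartheta^{\alpha_j}\big)\wedge2^j .$$
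By induction on $j$,
$$\max_{t\le\beta_j}|S_t|\le1+\sum_{i=1}^j(C_12^{i/2}+1)\le C2^{j/2}.$$
Set
$$\Gamma_j=\max_{l\le2^j}\big\|\mathbb E[S_l-S_{l\wedge\beta_j}\mid\mathcal F_0]\big\|_\infty,\qquad W_j=\max_{l\le2^j}\big\|\mathbb E[S_{2^j+l}-S_{2^j}\mid\mathcal F_0]\big\|_\infty .$$

The centered variable $S_{2^j+l}-S_{2^j}$ is the sum of $S_{l\wedge\beta_j}\circ\vartheta^{2^j}$ and a remainder. Inequality (1) applies to the first term, which is bounded by $C2^{j/2}$. The mean of the remainder and its conditional mean given $\mathcal F_0$ are both at most $\Gamma_j$ in absolute value. Thus
$$W_j\le C2^{j(1/2-p)}+2\Gamma_j .\tag{15}$$

Now let $j\ge1$ and $l\le2^j$. The difference $S_l-S_{l\wedge\beta_j}$ vanishes unless $\alpha_j<l$, an event of conditional probability at most $\epsilon$. On $\{\alpha_j=t<l\}$, put $l'=l-t$ and $l''=l'\wedge2^{j-1}$. The difference then equals
$$\big[(S_{l'}-S_{l''})+(S_{l''}-S_{l''\wedge\beta_{j-1}})\big]\circ\vartheta^t .$$
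Its conditional mean given $\mathcal F_t$ is at most $W_{j-1}+\Gamma_{j-1}$ in absolute value. Together with (15), this gives
$$\Gamma_j\le\epsilon\,(W_{j-1}+\Gamma_{j-1})\le2^{-p}\,\Gamma_{j-1}+C2^{j(1/2-p)} .$$
The numbers $u_j=2^{-j(1/2-p)}\Gamma_j$ therefore satisfy $u_0=0$ and $u_j\le2^{-1/2}u_{j-1}+C$. They are bounded, and (15) proves (b). ∎
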